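# Beyond the rank relaxation of the Optimal Power Flow problem: a tight worst-case bound for cost-independent liftings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how compact a strong convex relaxation of the optimal power flow (OPF) problem can be. For a network of $n$ buses, Lambert showed that a quadratic convex relaxation with $2n$ auxiliary variables reaches the value of the rank relaxation, the first order of the moment hierarchy. We consider all relaxations with the same architecture: the auxiliary variables and the constraints do not depend on the cost, and the objective is a convex quadratic function equal to the cost at feasible points. The auxiliary variables are otherwise arbitrary, and the constraints may be linear, convex quadratic or semidefinite, of any number and size. For each fixed $d\ge2$, we prove that $\Theta(n^d)$ auxiliary variables are sufficient, and in the worst case necessary, to reach the moment bound of order $d$ for all costs. The lower bound holds on constructed networks of bounded degree and treewidth. On these networks, a relaxation with $o(n^d)$ auxiliary variables closes, for some positive linear cost, an arbitrarily small fraction of the gap left by the rank relaxation, while order $d$ closes almost all of it. This cost depends on the relaxation, and the gap may be very small compared with its coefficients.

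*Key words:* Optimal Power Flow, Quadratic Convex Reformulation, Moment relaxations, Sums of squares, Lower bounds

## 1. Introduction

The Optimal Power Flow (OPF) problem asks for the cheapest production plan that an electric network can carry. Let $\mathcal N$ be the set of its $n$ buses, $\mathcal N_g$ the set of generator buses, and $\mathbf Y$ the admittance matrix. We write the voltages as $V_i=e_i+\mathrm jf_i$ and set $x=(e,f)$. The power injected at bus $i$ is $P_i(x)+\mathrm jQ_i(x)=V_i\overline{(\mathbf YV)_i}$. Let $\mathbf p_i,\mathbf q_i$ be the loads and $y=(p,q)$ the generator outputs, with $p_i=q_i=0$ outside $\mathcal N_g$. We use the formulation of [13], with the usual choice of a reference bus $0$:

$$
(OPF)\quad\begin{cases}
\min\ h(y)=\sum_{i\in\mathcal N_g}\big(C_{i,i}\,p_i^2+c_ip_i\big)\\
p_i-\mathbf p_i=P_i(x),\quad q_i-\mathbf q_i=Q_i(x) & i\in\mathcal N\\
\underline{\mathbf v}_i\le e_i^2+f_i^2\le\overline{\mathbf v}_i & i\in\mathcal N\\
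\underline{\mathbf p}_i\le p_i\le\overline{\mathbf p}_i,\quad \underline{\mathbf q}_i\le q_i\le\overline{\mathbf q}_i & i\in\mathcal N_g\\
f_0=0,\quad \sqrt{\underline{\mathbf v}_0}\le e_0\le\sqrt{\overline{\mathbf v}_0}
\end{cases}
$$

where $C_{i,i}\ge0$. By a *network* we mean all the data except the cost $h$. We denote by $F$ the feasible set, assumed non-empty, and by $v(h)$ the optimal value.

The standard lower bound on $v(h)$ is given by the semidefinite rank relaxation [2, 16]. It is the first order of the moment hierarchy [14], whose higher orders close many of the remaining gaps [9, 11]. Since order $d$ has $\mathcal O(n^{2d})$ variables, several smaller versions that exploit sparsity were proposed [9, 18, 19].

Quadratic convex reformulation [6] follows another route. It solves one semidefinite program and stores the dual solution in a convex quadratic objective, which is then used in a spatial branch-and-bound. Method `RC-OPF` [10] reaches the rank bound in this way by lifting the products $x_ix_k$. Lambert's method `COPF` [13] reaches it by lifting only the $2n$ squares $x_i^2$. In both methods, the cost enters the relaxation through the objective alone. It is natural to ask whether a better choice of $\mathcal O(n)$ auxiliary variables could store the second-order bound, or at least a fixed part of its advantage over the rank bound.

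The lower bounds we know of do not settle this question. Those of Lee, Raghavendra and Steurer [17], recently strengthened by Kothari and Lin [12], concern the size of the matrices in semidefinite lifts of polytopes. Fawzi [8] and Averkov [1] bound the size of the blocks needed to represent cones of sums of squares and their duals. Polytopes and these dual cones need no auxiliary variable once large matrices are allowed. Scheiderer [21] shows that some convex sets have no semidefinite lift at all, whereas a moment relaxation has one by definition. Lauria and Nordström [15] show that sum-of-squares proofs of degree $d$ may need $n^{\Omega(d)}$ monomials, and Nie and Demmel [20] show that a sparse relaxation can be weaker than the dense one. These last two results concern liftings by monomials.

Our contribution is a negative answer, with the exact exponent at every order. We allow any auxiliary variables and any semidefinite constraints, provided that they do not depend on the cost. We allow any convex quadratic objective that equals the cost at feasible points. For fixed $d\ge2$, we show that $\mathcal O(n^d)$ auxiliary variables always suffice to reach order $d$. We then build networks of bounded degree and treewidth on which $\Omega(n^d)$ are needed to guarantee, for all costs, any fixed fraction of the improvement brought by order $d$. In this worst-case sense, the rank bound reached in [13] cannot be improved by a relaxation of the same architecture with $o(n^2)$ variables.

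Our proof borrows from [21] the idea of magnifying a semidefinite lift around a generic point. We show that near such a point every certificate is close to a sum of squares whose length is bounded by the number of variables plus one, whatever the size of the constraints.

In Section 2, we define the family of relaxations and prove the upper bound. In Section 3, we present a polynomial that needs many squares, and in Section 4 we embed it in a power network. We prove the lower bound in Section 5 and conclude in Section 6.

## 2. A general family of quadratic convex reformulations

We first recall the moment relaxations. After eliminating $y$, the set $F$ is described by $J\le6n+4$ inequalities $g_l(x)\ge0$ of degree at most 2, each equality counting as two inequalities. Let $\mathcal L_d$ be the set of linear functionals $L$ on the real polynomials in $x$ of degree at most $2d$ such that

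$$L(1)=1,\qquad L(s^2)\ge0\ \ (\deg s\le d),\qquad L(g_ls^2)\ge0\ \ (\deg s\le d-1,\ l\le J).$$

The moment bound of order $d$ is $v_d(h)=\min\{L(h):L\in\mathcal L_d\}\le v(h)$. For $d=1$ we only consider linear costs, and $v_1(h)$ is then the value of the rank relaxation. The reference bus changes nothing at this order, since a Hermitian matrix $W\succeq0$ is the second-moment matrix of a random vector $V$ with $V_0=\sqrt{W_{0,0}}$.

**Definition 1.** A *scheme* $S$ with $N$ auxiliary variables for a network consists of a map $Z:F\to\mathbb R^N$ and a symmetric matrix $M(w)$, affine in $w=(x,y,z)$, that is positive semidefinite on
$$\hat F=\{(x,y,Z(x,y)):(x,y)\in F\}.$$
A *convexification* of a cost $h$ is a convex polynomial $\hat h(w)$ of degree at most 2 that equals $h$ on $\hat F$. The value of the scheme is
$$v_S(h)=\sup_{\hat h}\ \inf\{\hat h(w):M(w)\succeq0\},$$
where the supremum is over all convexifications of $h$.

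We assume nothing on $Z$ or on the size of $M$. Any finite system of linear, convex quadratic, second-order cone and semidefinite constraints can be written as $M(w)\succeq0$ without new variables. Method `COPF` is a scheme with $z_i=x_i^2$, and its problem $(P)$ in [13] is the above supremum over a particular family of convexifications. Method `RC-OPF` is a scheme too. For linear costs, so are the usual conic relaxations, with $\hat h=h$.

The restrictions of Definition 1 are needed for the question to make sense. A linear cost is minimized exactly with the cost-dependent constraint $h(y)\ge v(h)$. The same is true with the cost-dependent variable $z=\sqrt{h-v(h)}$, or with the non-quadratic objective $\max\{h,v(h)\}$.

We will use twice the following form of conic duality, which needs no constraint qualification.

**Lemma 1.** *Let $\mathcal M$ be a map from a non-empty set $\Omega$ to positive semidefinite matrices of a fixed size, with $\mathcal M_{1,1}=1$. Let $h:\Omega\to\mathbb R$ and $v\in\mathbb R$. Then either $h-v=\langle B,\mathcal M\rangle$ on $\Omega$ for some $B\succeq0$, or there is a linear functional $L$ on the functions on $\Omega$ such that $L(1)=1$, $L(\mathcal M)\succeq0$ and $L(h)<v$.*

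*Proof.* The functions $\langle B,\mathcal M\rangle$ with $B\succeq0$ form a convex cone in the finite-dimensional space spanned by $h$ and the entries of $\mathcal M$. To see that it is closed, restrict all the matrices $\mathcal M(\omega)$ to the orthogonal complement of their common kernel, which does not change the cone. Some finite sum of these matrices is then positive definite. Hence the matrices $B$ remain bounded along any convergent sequence of the cone.

If $h-v$ is outside the cone, separation gives $L$ with $L(\mathcal M)\succeq0$ and $L(h-v)<0$. In particular $L(1)\ge0$. We add a small positive multiple of a point evaluation and normalize. $\square$

We can now prove the upper bound. Moving a moment certificate into a convex quadratic objective was done for binary polynomial programs in [7], and the use of square roots of the constraints appears in [21].

**Theorem 1.** *Let $d\ge1$. Every network has a scheme $S_d$ with at most $\binom{2n+d}{d}+J\binom{2n+d-1}{d-1}=\mathcal O(n^d)$ auxiliary variables such that $v_{S_d}(h)\ge v_d(h)$ for every cost $h$ (linear if $d=1$).*

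*Proof.* Let $\mu_d(x)$ be the vector of monomials of degree at most $d$. We take the auxiliary variables $z^0=\mu_d(x)$ and $z^l=\sqrt{g_l(x)}\,\mu_{d-1}(x)$ for $1\le l\le J$, and no constraint. Apply Lemma 1 on $F$, with $v=v_d(h)$, to the block diagonal matrix with blocks $z^l(z^l)^T$. The second alternative would give $L\in\mathcal L_d$ with $L(h)<v_d(h)$, which is impossible. Thus there are $B_l\succeq0$ such that
$$\hat h=v_d(h)+\sum_{l=0}^J(z^l)^TB_lz^l$$
equals $h$ on $\hat F$. This is a convexification, and it is everywhere at least $v_d(h)$. $\square$

We end this section with some standard properties of moment functionals.

**Lemma 2.** *The set $\mathcal L_d$ is compact. Moreover, for $L\in\mathcal L_d$:*

*i) if $g=0$ is an equality constraint, then $L(gs)=0$ whenever $\deg s\le2d-2$;*

*ii) if $\deg r\le d$ and $L(r^2)=0$, then $L(rs)=0$ whenever $\deg(rs)\le2d$.*

*Proof.* Item i) follows by polarization. With $\overline{\mathbf v}=\max_i\overline{\mathbf v}_i$, the voltage bounds give $L(x_i^2s^2)\le\overline{\mathbf v}L(s^2)$ for $\deg s\le d-1$. Iterating from $s=1$ bounds the diagonal of the moment matrix, which proves compactness. Iterating from $s=r$ gives $L(r^2\mu^2)=0$ for all monomials $\mu$ with $\deg(r\mu)\le d$. By the Cauchy–Schwarz inequality, $L(r\mu\mu')=0$ for all monomials $\mu'$ of degree at most $d$, which proves ii). $\square$

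We say that $L$ *lives on* an affine subspace $T$ if $T$ is defined by affine equations $r=0$ with $L(r^2)=0$. By ii), $L(s)$ then depends only on the restriction of $s$ to $T$.

## 3. A polynomial that needs many squares

From now on $d\ge2$ is fixed, and constants may depend on $d$. For $m\ge d$ and $X\in\mathbb C^{m\times d}$, we consider the Gram determinant
$$G(X)=\det(X^*X)=\sum_I|\Delta_I(X)|^2,\tag{1}$$
where the $\Delta_I$ are the $\binom md$ maximal minors of $X$. We view $G$ as a real polynomial in the $2md$ real coordinates of $X$. By (1), it is a sum of squares of forms of degree $d$.

Forms of degree $2d$ that need $\Omega(m^d)$ squares are known to exist [5]. The interest of $G$ is that it can also be evaluated with $\mathcal O(m)$ operations. The next lemma rests on the classical uniqueness of the Gram matrix of a Hermitian sum of squares (see [4]).

**Lemma 3.** *If $G=s_1^2+\dots+s_R^2$ with real polynomials $s_l$, then $R\ge\binom md$.*

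*Proof.* The polynomial $G$ is homogeneous of degree 2 in each of the columns $X_1,\dots,X_d$. Terms of highest or lowest degree cannot cancel in a sum of squares, so each $s_l$ is $\mathbb R$-linear in each column. Moreover, $s_l$ vanishes when the columns are dependent over $\mathbb C$.

Fix all columns but two. Then $s_l(a,a)=s_l(a,\mathrm ja)=0$, and polarization gives $s_l(a,\mathrm jb)=-s_l(b,\mathrm ja)=s_l(\mathrm ja,b)$. It follows that
$$\chi_l(X)=s_l(X_1,\dots,X_d)-\mathrm j\,s_l(\mathrm jX_1,X_2,\dots,X_d)$$
is alternating and $\mathbb C$-linear in each column. Thus $\chi_l=\sum_IH_{l,I}\Delta_I$ for some complex $R\times\binom md$ matrix $H$.

Multiplying $X_1$ by $\mathrm j$ does not change $G$, so $\sum_l|\chi_l|^2=2G$. The products $\Delta_I\overline{\Delta_{I'}}$ are linearly independent, so (1) gives $H^*H=2\,\mathrm{Id}$. Hence $R\ge\binom md$. $\square$

We need a version of this bound that survives the addition of a constant. We obtain it on the compact set
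$$\Sigma=\{(X,\tau)\in\mathbb C^{m\times d}\times\mathbb R:\ \|X\|\le1,\ \tau^2=1+G(X)\}.$$

**Lemma 4.** *Let $\theta>0$. If $\tau^2-\theta=s_1^2+\dots+s_R^2$ on $\Sigma$ with real polynomials $s_l$, then $R\ge\binom md$.*

*Proof.* On $\Sigma$ we can write $s_l=a_l(X)+\tau b_l(X)$ with polynomials $a_l,b_l$. Averaging over the two signs of $\tau$ gives
$$1+G-\theta=\sum_la_l^2+(1+G)\sum_lb_l^2$$
on the unit ball, and hence for all $X$. The $b_l$ are therefore bounded, so they are constant. Taking $X=0$ shows that $c=\sum_lb_l^2\le1-\theta$. The $a_l$ have degree at most $d$, and their parts of degree $d$ express $(1-c)G$ as a sum of $R$ squares. We conclude by Lemma 3. $\square$

## 4. Building a family of hard networks

We first describe $G$ by small equations. We compute $X^*X$ by running through the rows of $X$ and accumulating partial sums, and we then expand the determinant. In real arithmetic this takes $\mathcal O(m)$ operations $\xi_l=\xi_i\pm\xi_k$ or $\xi_l=\xi_i\xi_k$. Each result is formally homogeneous in $X$ of a degree between 2 and $2d$. The last one is $\xi_{\rm out}=G(X)$.

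We associate polynomials, called *residuals*, with this computation:

- a sum gives the residual $\xi_l-(\xi_i\pm\xi_k)$;
- a product gives a new variable $\xi_{l'}$ and the two residuals $r=\xi_{l'}-\xi_i-\xi_k$ and $r'=2\xi_l-\xi_{l'}^2+\xi_i^2+\xi_k^2$, which satisfy
$$2(\xi_l-\xi_i\xi_k)=r'+r\,(\xi_{l'}+\xi_i+\xi_k);\tag{2}$$
- a new variable $\tau$ and a parameter $\varepsilon>0$ give the last residual $\xi_{\rm out}+\varepsilon-\tau^2$.

Let $\xi$ be the vector of all these variables, including $X$ and $\tau$. Each residual $r$ is an affine function of the $\xi_i$ and $\xi_i^2$ for $i$ in a set $I_r$ of two to four indices. The variables fall into $m+1$ *stages* of bounded size, one for each row and one for the determinant and $\tau$. Each residual involves at most two consecutive stages.

We now build the network, which does not depend on $\varepsilon$. It has two kinds of lines $(a,k)$. A *resistive* line, of admittance $\rho>0$, adds $\rho\,\mathrm{Re}\big(V_a\overline{(V_a-V_k)}\big)$ to $P_a$. A *lossless* line of coefficient $b$, that is, of admittance $-\mathrm jb$, adds $b\,\mathrm{Im}(V_a\overline{V_k})$ to $P_a$ and $b\,\mathrm{Re}\big(V_a\overline{(V_a-V_k)}\big)$ to $Q_a$. We write $u_a=V_a-1$.

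1. **Signals.** Each variable $\xi_i$ gives two buses $i$ and $i^*$, joined by a lossless line of coefficient 1. The *group* of a residual $r$ is $\{i,i^*:i\in I_r\}$. Two distinct signals form a *pair* if they share a group. We denote by $n_\alpha\ge1$ the number of pairs containing the signal $\alpha$.
2. **Helpers.** Each pair $\{\alpha,\beta\}$, taken in a fixed order, gives two buses $\nu$. Both are joined to $\alpha$ by a lossless line of coefficient 1. They are joined to $\beta$ by lossless lines of coefficients $+1$ and $-1$ respectively. We set $\omega_\nu=u_\alpha\pm u_\beta$ accordingly.
3. **Meters.** Signals and helpers are called *active*. Each active bus $a$ is joined to a new bus $a'$ by a resistive line of admittance $\rho_a$, where $\rho_\alpha=n_\alpha/4$ for a signal and $\rho_\nu=1$ for a helper. It is also joined to a new bus $a''$ by a lossless line of coefficient $b_0$. Here $b_0$ exceeds the number of active neighbours of every active bus.
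4. **Backbone.** A path of lossless lines of coefficient 1 starts at bus $0$ and visits all the meters, stage by stage. A helper belongs to the later stage of its two signals, and a meter to the stage of its active bus. We subdivide each line of this path by a new bus, called a *relay*. More relays may be appended at the end of the path.

Every bus has a generator and loads $\mathbf p_a=\mathbf q_a=1$. We impose $|V_a|=1$ on the backbone and $0.9\le|V_a|\le1.1$ at active buses. All outputs range over $[0,2]$, except that some are fixed to 1 so as to impose
$$Q_a=0\ \ (a\text{ a relay}),\qquad Q_{\alpha''}=0\ \ (\alpha\text{ a signal}),\qquad P_i=0\ \ (\xi_i\text{ a variable}).\tag{3}$$

Apart from the appended relays, the buses fall into stages of bounded size, and lines only join equal or consecutive stages. The degree and the treewidth are therefore bounded. For every large $n$, we obtain a network with exactly $n$ buses and $m=\Omega(n)$.

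We use three affine subspaces $T_0\supset T_1\supset T_2$ of the space of voltages:

- on $T_0$, we have $V_a=1$ along the backbone;
- on $T_1$, we also have $u_\nu=-\mathrm j\omega_\nu/4$ for every helper;
- on $T_2$, we also have $e_\alpha=1$ for every signal.

We call *price function* a polynomial $\sum_ac_aP_a+\text{constant}$. It is a linear cost up to a constant, which shifts all the values $v$, $v_d$ and $v_S$ equally.

**Lemma 5.**

*i) Some price function $h^\circ$ with all $c_a>0$ equals $2\sum_\nu|u_\nu+\mathrm j\omega_\nu/4|^2$ on $T_0$.*

*ii) Let $\ell=\ell_0+\sum_\alpha\ell_\alpha f_\alpha$ have real coefficients, with $\alpha$ ranging over one group. Then some price function equals $|\ell_0-\mathrm j\sum_\alpha\ell_\alpha u_\alpha|^2$ on $T_1$, and hence equals $\ell^2$ on $T_2$.*

*iii) On $T_2$, we have $P_i=3\rho_if_i^2+\lambda_if_i-f_{i^*}$ for some constants $\lambda_i$.*

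*Proof.* Let $a$ be active. Sums over $k$ range over its active neighbours, and $b_{ak}$ is the coefficient of the line. On $T_0$, the injections of bus $0$ and of the relays vanish, and
$$P_{a'}=-\rho_a\mathrm{Re}\,u_a,\qquad P_{a''}=-b_0f_a,\qquad P_a=\rho_a\mathrm{Re}\,u_a+b_0f_a+\sum_kb_{ak}(f_a-f_k)+\pi_a,\tag{4}$$
where $\pi_a=\rho_a|u_a|^2+\sum_kb_{ak}\mathrm{Im}(u_a\overline{u_k})$.

i) Take $c_a=c_{a'}=1$ for signals, $c_a=c_{a'}=2$ for helpers, and coefficient 1 at bus $0$ and at the relays. Take
$$c_{a''}=c_a+\frac1{b_0}\sum_kb_{ak}(c_a-c_k),$$
which is positive by the choice of $b_0$. The linear terms of (4) cancel, and we are left with
$$\sum_ac_a\pi_a=\sum_\alpha\rho_\alpha|u_\alpha|^2+\sum_\nu\Big(2|u_\nu|^2+\mathrm{Im}(u_\nu\overline{\omega_\nu})\Big).$$
By the parallelogram law, $\sum_\nu|\omega_\nu|^2=8\sum_\alpha\rho_\alpha|u_\alpha|^2$. The claim follows from the identity $2|u+\mathrm j\omega/4|^2=2|u|^2+\mathrm{Im}(u\overline\omega)+|\omega|^2/8$.

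ii) By (4), every affine function and every $\pi_a$ agrees on $T_0$ with a price function. On $T_1$ we have $\pi_\nu=-\frac3{16}|\omega_\nu|^2$. For each pair, we thus obtain $|u_\alpha\pm u_\beta|^2$ on $T_1$, and so $\mathrm{Re}(u_\alpha\overline{u_\beta})$ and $|u_\alpha|^2+|u_\beta|^2$. A group has at least three signals, so we also obtain each $|u_\alpha|^2$. The required function is a linear combination of these functions and an affine one.

iii) On $T_2$ we have $u_\alpha=\mathrm jf_\alpha$, and each $u_\nu$ is real. Since $\sum_\nu b_{i\nu}\omega_\nu=2n_iu_i$, we get $\sum_\nu b_{i\nu}u_\nu=2\rho_if_i$. Thus $\pi_i=3\rho_if_i^2$, and (4) gives the claim with $\lambda_i=b_0+\sum_kb_{ik}$. $\square$

Let $x(\xi)$ be the point of $T_2$ with $f_i=\xi_i$ and $f_{i^*}=3\rho_i\xi_i^2+\lambda_i\xi_i$. It satisfies (3), by iii) and because $Q_{\alpha''}=b_0(1-e_\alpha)$ on $T_0$. At $\xi=0$ all voltages equal 1 and all injections vanish. Hence $x(\xi)$ is feasible for all $\xi$ in some open cube $U$ centred at $0$.

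The next proposition shows that the cost alone can place a copy of our equations at any point of $U$.

**Proposition 1.** *Let $\zeta\in U$ and $\theta>0$. For every small enough $\varepsilon>0$, there is a price function $h$ with all $c_a>0$ such that*
$$h(x(\zeta+\xi))=\tau^2\quad\text{whenever }\zeta+\xi\in U\text{ and all residuals vanish at }\xi,\tag{5}$$
*and such that $v_1(h)\ge-\theta\varepsilon$ and $(1-\theta)\varepsilon\le v_d(h)\le v(h)\le\varepsilon$.*

*Proof.* We regard $\xi_i=f_i-\zeta_i$ as a polynomial in $x$. A residual $r$ is then an affine function of the $f_i$ and $f_i^2$, $i\in I_r$. Replacing $f_i^2$ by $(f_{i^*}-\lambda_if_i)/(3\rho_i)$ gives an affine function $\ell_r$ on the group of $r$. By Lemma 5 iii), $\ell_r-r$ is on $T_2$ a linear combination of the $P_i$.

Let $h_r$ and $h_\tau$ be the price functions given by Lemma 5 ii) for $\ell_r$ and for $\tau$. For $K,K'>0$, we set
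$$h=h_\tau+K\sum_rh_r+K'h^\circ.$$
Then $h(x(\zeta+\xi))=\tau^2+K\sum_rr(\xi)^2$, which proves (5). Taking $\tau=\sqrt\varepsilon$ and all other coordinates of $\xi$ equal to zero gives $v(h)\le\varepsilon$. At this feasible point, $h^\circ$ and all the $h_r$ vanish.

$\diamond$ *Functionals of any order.* Let $L$ belong to $\mathcal L_1$ or $\mathcal L_d$. Since $L(e_0)=L(|V_0|^2)=1$, we have $L(|V_0-1|^2)=0$. For a relay $a$ with neighbours $k$,
$$\sum_k|V_k-V_a|^2=2Q_a+\sum_k\big(|V_k|^2-|V_a|^2\big),$$
and $L$ vanishes on the right-hand side. So $L$ lives on $T_0$, and $L(h^\circ)\ge0$. If $L(h^\circ)=0$, then $L$ lives on $T_1$, so that $L(h_\tau)\ge0$ and $L(h_r)\ge0$ for all $r$.

$\diamond$ *Functionals of order $d$.* Let $L\in\mathcal L_d$ satisfy $L(h^\circ)=0$ and $L(h_r)=0$ for all $r$. We show that $L(h_\tau)\ge\varepsilon$.

Since $d\ge2$, Lemma 2 i) gives $b_0L((1-e_\alpha)^2)=L(Q_{\alpha''}(1-e_\alpha))=0$ for every signal $\alpha$. So $L$ lives on $T_2$. Applying Lemma 2 i) to the constraints $P_i=0$ gives $L((\ell_r-r)(\ell_r+r))=0$. Therefore $L(r^2)=L(\ell_r^2)=L(h_r)=0$.

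For each operation, let $\delta_l$ be $\xi_l-(\xi_i\pm\xi_k)$ or $\xi_l-\xi_i\xi_k$. By Lemma 2 ii) and (2), $L(\delta_ls)=0$ whenever $\deg s\le2d-2$. Give each variable its formal degree in $X$ as a weight. Starting from $\xi_{\rm out}$, replace the computed variables by their definitions, one occurrence at a time. Every monomial that appears has weight $2d$, and each replaced variable has weight at least 2. Each step thus changes the polynomial by some $\delta_ls$ with $\deg s\le2d-2$. It follows that $L(\xi_{\rm out})=L(G)$, which is non-negative by (1). The last residual then gives
$$L(h_\tau)=L(\tau^2)=L(\xi_{\rm out})+\varepsilon\ge\varepsilon.$$

$\diamond$ *Choice of $K$ and $K'$.* Let $\Phi$ and $\Psi\ge0$ be continuous functions on a compact set where $\Psi$ has a zero. Then $\min(\Phi+K\Psi)$ tends to $\min\{\Phi:\Psi=0\}$ as $K\to\infty$. We first apply this fact on $\{L\in\mathcal L_d:L(h^\circ)=0\}$, and fix $K$ such that $L(h_\tau+K\sum_rh_r)>(1-\theta)\varepsilon$ on this set. We then apply it on $\mathcal L_d$ and on $\mathcal L_1$ with $\Psi(L)=L(h^\circ)$. For large $K'$ we get $v_d(h)\ge(1-\theta)\varepsilon$ and $v_1(h)\ge-\theta\varepsilon$, and all the coefficients $c_a$ of $h$ are positive. $\square$

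## 5. Bounding the value of compact reformulations

We now show that a scheme with few variables cannot certify the bound $\theta\varepsilon$ for these costs. We will let $\varepsilon$ tend to zero, and we need the limits of our squares to be squares of polynomials.

**Lemma 6.** *Let $\varphi_1(t,\cdot),\dots,\varphi_R(t,\cdot)$ be functions on $\Sigma$, given for $|t|<t_0$ by convergent power series in $t$ whose coefficients are polynomials in $(X,\tau)$. Along a sequence of non-zero values $t\to0$, let $s^t$ be a linear combination of the $\varphi_l(t,\cdot)$. If $s^t$ is bounded at each point of $\Sigma$, then a subsequence converges pointwise on $\Sigma$ to a polynomial.*

*Proof.* We may assume that the $\varphi_l$ are not all zero. Choose $k$ maximal such that, for some $k$ of the functions and some points $\sigma_1,\dots,\sigma_k\in\Sigma$, the determinant $D(t)=\det(\varphi_l(t,\sigma_i))$ is not identically zero. Say these functions are $\varphi_1,\dots,\varphi_k$. Adding any function and any point gives a determinant that vanishes identically. Expanding it shows that $\varphi_1(t,\cdot),\dots,\varphi_k(t,\cdot)$ span all the $\varphi_l(t,\cdot)$ whenever $D(t)\ne0$, hence for all small $t\ne0$.

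Suppose that $\sum_{l\le k}c_l\varphi_l(0,\cdot)=0$ on $\Sigma$ with, say, $c_1=1$. We replace $\varphi_1$ by $t^{-1}\sum_lc_l\varphi_l$. This preserves the hypotheses and the span for $t\ne0$, and it divides $D$ by $t$. Since $D$ vanishes to finite order, after finitely many such steps the polynomials $\varphi_l(0,\cdot)$, $l\le k$, are linearly independent on $\Sigma$.

Their values at some $k$ points then form an invertible matrix. Since $s^t$ is bounded at these points, its coefficients on $\varphi_1(t,\cdot),\dots,\varphi_k(t,\cdot)$ are bounded. We take a subsequence along which they converge. $\square$

We also use two facts on semialgebraic sets [3]. A semialgebraic family of non-empty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset.

**Proposition 2.** *Let $S$ be a scheme for the network of Section 4, with $N$ auxiliary variables, and suppose that $R=N+4n+1<\binom md$. There is a dense open set $U_S\subset U$ with the following property. For $\zeta\in U_S$, $\theta\in(0,1)$ and all small enough $\varepsilon>0$, every price function $h$ satisfying (5) has $v_S(h)<\theta\varepsilon$.*

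*Proof.* $\diamond$ *We first replace $Z$ by an analytic map.* Let $W$ be the set of points $w$ such that $M(w)\succeq0$ and such that every polynomial of degree at most 2 vanishing on $\hat F$ vanishes at $w$. This set is semialgebraic and contains $\hat F$. So there is a semialgebraic map $w:U\to W$ whose $(x,y)$-part at $\xi$ is the feasible point with voltages $x(\xi)$. By the definition of $W$, every convexification of any cost $h$ satisfies $\hat h(w(\xi))=h(x(\xi))$.

Let $U_S$ be the set of points near which $w$ is analytic and $M(w)$ has constant rank. It is open. It is dense because the rank of a continuous matrix function is lower semicontinuous. We fix $\zeta\in U_S$.

$\diamond$ *We then derive a certificate.* Suppose that $v_S(h)\ge v$. Let $\tilde w=(1,w)\in\mathbb R^R$. Apply Lemma 1 on $U$ to the matrix with diagonal blocks $\tilde w\tilde w^T$ and $M(w)$.

In the second alternative, the point $\bar w=L(w)$ satisfies $M(\bar w)=L(M(w))\succeq0$ and $L(ww^T)\succeq\bar w\bar w^T$. Every convexification then has $\hat h(\bar w)\le L(\hat h(w))=L(h)$. This gives $v_S(h)\le L(h)<v$, a contradiction. Hence there are $B_1,B_2\succeq0$ such that
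$$h-v=\tilde w^TB_1\tilde w+\langle B_2,M(w)\rangle\quad\text{on }U.\tag{6}$$

$\diamond$ *Near $\zeta$, this certificate is almost a sum of $R$ squares.* If $M(w)$ has rank zero near $\zeta$, the last term of (6) vanishes there, and we omit it below. Otherwise, choose a principal submatrix $A$ of $M(w)$ that is positive definite at $\zeta$ and whose size is the rank of $M(w(\zeta))$. Let $E$ be the matrix formed by the corresponding rows of $M(w)$. Since the rank is constant, $M(w)=E^TA^{-1}E$ near $\zeta$. We freeze $A$ at its value $A_\zeta$, and we set
$$\Pi=\tilde w^TB_1\tilde w+\langle B_2,E^TA_\zeta^{-1}E\rangle.$$
The entries of $E$ are linear in $\tilde w$. Thus $\Pi$ is a positive semidefinite quadratic form in $\tilde w$. It is therefore a sum of $R$ squares of linear forms in $\tilde w$, whatever the size of $M$.

By continuity, $(1-\delta)A_\zeta^{-1}\preceq A^{-1}\preceq(1+\delta)A_\zeta^{-1}$ near $\zeta$, for a function $\delta\ge0$ that tends to zero at $\zeta$. Consequently,
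$$(1-\delta)\Pi\le h-v\le(1+\delta)\Pi.\tag{7}$$
Neither $\delta$ nor the neighbourhood depends on $h$ or $v$.

$\diamond$ *We finally magnify around $\zeta$.* Suppose that the proposition fails for some $\theta$. Then there are values $\varepsilon=t^{2d}\to0$ and price functions $h^t$ that satisfy (5) and $v_S(h^t)\ge\theta t^{2d}$. Let $\Pi^t$ be the form obtained above for $h^t$ and $v=\theta t^{2d}$.

Let $\psi(X,\tau)$ be the vector $\xi$ computed from $X$ and $\tau$ by the operations of Section 4, with $\xi_{l'}=\xi_i+\xi_k$ for each product. It is a polynomial map with $\psi(0,0)=0$. For $(X,\tau)\in\Sigma$, all residuals vanish at $\psi(tX,t^d\tau)$, the last one being $t^{2d}(G(X)+1-\tau^2)$. By (5), $h^t-\theta t^{2d}$ takes the value $t^{2d}(\tau^2-\theta)$ at the point $\zeta+\psi(tX,t^d\tau)$. Evaluating (7) at this point gives
$$t^{-2d}\,\Pi^t=\sum_{l=1}^R(s^t_l)^2\ \longrightarrow\ \tau^2-\theta\quad\text{on }\Sigma,$$
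where each $s_l^t$ is a linear combination of the coordinates of $\tilde w(\zeta+\psi(tX,t^d\tau))$.

These coordinates satisfy the hypothesis of Lemma 6, because $w$ is analytic at $\zeta$ and $\Sigma$ is compact. The $s_l^t$ are bounded at each point. Along a subsequence, they all converge to polynomials. So $\tau^2-\theta$ is a sum of $R<\binom md$ squares of polynomials on $\Sigma$, which contradicts Lemma 4. $\square$

We can now state our main result.

**Theorem 2.** *Let $d\ge2$. There is a constant $\kappa>0$ and, for every large enough $n$, a network with $n$ buses, whose degree and treewidth are bounded in terms of $d$, with the following property. For every scheme $S$ with at most $\kappa n^d$ auxiliary variables and every $\eta>0$, there is a linear cost $h$ with positive coefficients such that the gap $\Gamma=v(h)-v_1(h)$ of the rank relaxation is positive, and*
$$v_S(h)\le v_1(h)+\eta\,\Gamma,\qquad v_d(h)\ge v_1(h)+(1-\eta)\,\Gamma.$$

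*Proof.* Take the network of Section 4, for which $\binom md=\Omega(n^d)$. For $\kappa$ small and $n$ large, Proposition 2 applies to $S$. It also applies to the scheme $S_1$ of Theorem 1, which has $\mathcal O(n)$ auxiliary variables.

Choose $\zeta\in U_S\cap U_{S_1}$, and $\theta\in(0,1/2)$ with $2\theta\le\eta(1-2\theta)$. For small $\varepsilon$, the price function of Proposition 1 satisfies
$$-\theta\varepsilon\le v_1(h)\le v_{S_1}(h)<\theta\varepsilon,\qquad v_S(h)<\theta\varepsilon,\qquad(1-\theta)\varepsilon\le v_d(h)\le v(h)\le\varepsilon.$$
Hence $\Gamma>(1-2\theta)\varepsilon$. Both $v_S(h)-v_1(h)$ and $v(h)-v_d(h)$ are at most $2\theta\varepsilon\le\eta\Gamma$. Dropping the constant term of $h$ changes none of these differences. $\square$

Theorems 1 and 2 together determine the worst-case number of auxiliary variables.

**Corollary 1.** *Fix $d\ge2$ and $\lambda\in(0,1]$. For a network, consider the least number of auxiliary variables of a scheme $S$ such that*
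$$v_S(h)\ge v_1(h)+\lambda\big(v_d(h)-v_1(h)\big)\quad\text{for every linear cost }h.$$
*The maximum of this number over networks with $n$ buses is $\Theta(n^d)$.*

*Proof.* Since $v_d\ge v_1$, Theorem 1 gives the upper bound. For the lower bound, apply Theorem 2 with $\eta<\lambda(1-\eta)$. $\square$

For $\lambda=0$, method `COPF` shows that $2n$ variables suffice. With $d=2$, the requirement thus jumps from $\mathcal O(n)$ to $\Theta(n^2)$ as soon as $\lambda$ is positive.

Theorem 2 also applies to sparse moment relaxations. One built on $\mathcal O(n)$ cliques of bounded size has $\mathcal O(n)$ variables at any fixed order. On our networks, for large $n$, it therefore guarantees no fixed fraction of the improvement brought by the dense relaxation of order 2.

## 6. Conclusion

We studied quadratic convex reformulations of the OPF problem whose auxiliary variables and constraints do not depend on the cost. For each fixed $d\ge2$, reaching the moment bound of order $d$ for all costs takes $\Theta(n^d)$ auxiliary variables in the worst case. Recovering any fixed fraction of its advantage over the rank relaxation takes the same order. The compactness obtained in [13] is thus specific to the first order of the hierarchy.

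The lower bound concerns the root node and constructed networks, which have some fixed voltage magnitudes, some fixed outputs and some capacitive lines. It gives no lower bound on the gap $\Gamma$ relative to the cost coefficients. No such bound can hold uniformly over our schemes, since enough linear constraints on $y$ approximate the convex hull of the feasible outputs to any precision. Two questions remain open: whether a quantitative version holds for schemes with polynomially many constraints, and whether the lower bound holds on radial networks.

## References

[1] G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3(1):128–151, 2019.

[2] X. Bai, H. Wei, K. Fujisawa, and Y. Wang. Semidefinite programming for optimal power flow problems. *International Journal of Electrical Power & Energy Systems*, 30(6):383–392, 2008.

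[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] E. Calabi. Isometric imbedding of complex manifolds. *Annals of Mathematics*, 58(1):1–23, 1953.

[5] M. D. Choi, T. Y. Lam, and B. Reznick. Sums of squares of real polynomials. *Proceedings of Symposia in Pure Mathematics*, 58(2):103–126, 1995.

[6] S. Elloumi and A. Lambert. Global solution of non-convex quadratically constrained quadratic programs. *Optimization Methods and Software*, 34(1):98–114, 2019.

[7] S. Elloumi, A. Lambert, and A. Lazare. Solving unconstrained 0-1 polynomial programs through quadratic convex reformulation. *Journal of Global Optimization*, 80:231–248, 2021.

[8] H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

[9] B. Ghaddar, J. Mareček, and M. Mevissen. Optimal power flow as a polynomial optimization problem. *IEEE Transactions on Power Systems*, 31(1):539–546, 2016.

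[10] H. Godard, S. Elloumi, A. Lambert, J. Maeght, and M. Ruiz. Novel approach towards global optimality of optimal power flow using quadratic convex optimization. arXiv:1903.05390, 2019.

[11] C. Josz, J. Maeght, P. Panciatici, and J. C. Gilbert. Application of the moment-SOS approach to global optimization of the OPF problem. *IEEE Transactions on Power Systems*, 30(1):463–470, 2015.

[12] P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

[13] A. Lambert. A tight compact quadratically constrained convex relaxation of the Optimal Power Flow problem. arXiv:2105.00453, 2021.

[14] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 11(3):796–817, 2001.

[15] M. Lauria and J. Nordström. Tight size-degree bounds for sums-of-squares proofs. *Computational Complexity*, 26:911–948, 2017.

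[16] J. Lavaei and S. H. Low. Zero duality gap in optimal power flow problem. *IEEE Transactions on Power Systems*, 27(1):92–107, 2012.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*, 2015.

[18] A. Le Franc, V. Magron, J. B. Lasserre, M. Ruiz, and P. Panciatici. Minimal sparsity for second-order moment-SOS relaxations of the AC-OPF problem. arXiv:2305.19232, 2023.

[19] D. K. Molzahn and I. A. Hiskens. Sparsity-exploiting moment-based relaxations of the optimal power flow problem. *IEEE Transactions on Power Systems*, 30(6):3168–3180, 2015.

[20] J. Nie and J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. *SIAM Journal on Optimization*, 19(4):1534–1558, 2008.

[21] C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018.
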